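# The mixing time of blocked data augmentation for incompletely observed diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate diffusion with known starting point is observed incompletely and with noise at $n$ equidistant times in $[0,1]$. Data augmentation reconstructs its path by redrawing overlapping filtered bridges between knots at distance $\Delta$. We determine the number of sweeps this takes, up to a factor $n^{o(1)}$, for warm starts and data generated by the model. The coefficients are smooth, bounded and uniformly elliptic, and the hidden coordinates form $k\ge0$ layers, each entering the diffusion matrix of the preceding ones with full rank. The answer is $(1+n^{-2^{-k-1}}/\Delta)^2$, which is of order $n^{2-2^{-k}}$ when every observation time is a knot. It holds for exact block updates, and for Metropolis–Hastings updates with guided proposals on short blocks. The same order holds for the joint posterior of path and parameter, provided the joint updates are exact and the parameter can be estimated at specified rates.

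*Keywords:* data augmentation; filtered bridge; guided proposal; mixing time; Poincaré inequality; stochastic volatility.

## 1 Introduction

Let $X$ solve
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d,\quad t\in[0,1],$$
and let the data $V$ consist of
$$V_i=LX_{t_i}+\eta_i,\qquad t_i=i/n,\quad i=1,\dots,n.$$
The errors are independent with density $q$, and independent of $X$. Write $\pi_V$ for the conditional law of the path given $V$.

Van der Meulen and Schauer (2018) sample from $\pi_V$ by alternating two moves. One keeps the path fixed at the even observation times and updates the filtered bridges in between. The other does the same for the odd times. This paper asks how many sweeps are needed, and how the answer depends on the block length and on what is hidden.

The answer is governed by an integer $k$, the *depth* of the model. It is $0$ if all coordinates are observed. It is $1$ if the hidden coordinates act with full rank on the volatility of the observed ones, as in a stochastic volatility model. It is $2$ if the volatility of that volatility contains a further hidden factor, and so on. Under the assumptions of section 2, and from a warm start, the sampler with fixed parameter needs
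$$n,\quad n^{3/2},\quad n^{7/4},\quad\dots$$
sweeps for $k=0,1,2,\dots$, up to factors $n^{o(1)}$. Blocks of almost $\sqrt n$ observations save a factor of almost $n$, and guided proposals still suffice for them.

### 1.1 Related work

Overlapping blocks for noisy diffusions were used by Golightly and Wilkinson (2008). Guided proposals are due to Schauer et al. (2017).

The sharp convergence rates we know of concern Gaussian targets. Pitt and Shephard (1999) treat an autoregression observed with noise. Mider et al. (2022) find the dependence of the relaxation time on the block length for Brownian and Ornstein–Uhlenbeck bridges. For nonlinear hidden Markov models, Singh et al. (2017) obtain bounds that are uniform in $n$ under two-sided bounds on the transition density. These degenerate as the observation times become dense. Ascolani et al. (2024) and Gao et al. (2026) analyse data augmentation for directly observed diffusions, where the bridges are conditionally independent. We know of no earlier sharp bound for nonlinear diffusions with hidden coordinates and a state-dependent diffusion matrix.

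Several tools below are borrowed. Integration by parts through Girsanov's theorem goes back to Bismut (1984), and steering a tangent process by a control is in the spirit of Hairer and Mattingly (2006). The martingale route to functional inequalities on path space is that of Capitaine et al. (1997). Our quadratic statistics adapt those of Reiß (2011) and Bibinger et al. (2014). The loss of a square root in the rate for each latent layer is familiar from Gloter and Jacod (2001) and Hoffmann (2002). For weak Poincaré inequalities in MCMC, see Andrieu et al. (2022).

### 1.2 Approach

The main step is a Poincaré inequality for $\pi_V$, which need not be log-concave. We move the state at one time and construct a matching displacement of the later path that vanishes shortly afterwards. The resulting change in log-density is arranged to be a function of the data, up to a polynomially small error. Such a function is constant under $\pi_V$, so the displacement almost transports one conditional law to the other.

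The displacement is built by induction over the layers. Quadratic statistics of one layer serve as noisy observations of the next.

### 1.3 Outline of this paper

Section 2 states the results. Section 3 introduces the displacements and section 4 derives the Poincaré inequality. Section 5 treats the sampler with fixed parameter and section 6 the joint sampler. The induction and the estimates for guided proposals are in section 7.

### 1.4 Notation

A prime denotes transposition, $\partial_v$ a directional derivative and $\|\cdot\|_p$ the $L^p$ norm. We write $Z\prec r$, or $Z=O_\prec(r)$, if $\|Z\|_p\le C_{p,\epsilon}n^\epsilon r$ for all $p\ge1$ and $\epsilon>0$, uniformly over times and indices. This relation is preserved by products and conditional expectations.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. If $Z\prec r$, then $\mathbb P(|Z|>n^\epsilon r)$ is negligible. Inequalities are asserted for large $n$.

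## 2 Main results

**Assumption 2.1.** The functions $b$ and $a=\sigma\sigma'$ are bounded with bounded derivatives of all orders, and $a\ge cI$ for some $c>0$. The density $q$ is positive and smooth, with finite moments of all orders. The function $\psi=-\nabla\log q$ has bounded derivatives of every order at least one.

**Assumption 2.2** (depth $k$). The state splits into nonempty layers, $x=(x^0,\dots,x^k)$ with $x^j\in\mathbb R^{d_j}$ and $Lx=x^0$. Let $A_j$ be the principal submatrix of $a$ that belongs to $x^{\le j}=(x^0,\dots,x^j)$. For $0\le j<k$, the matrix $A_j$ depends only on $x^{\le j+1}$, and
$$|\partial_vA_j(x)|\ge e^{-C(1+|x|)}\quad\text{for all unit vectors $v$ in layer } j+1.$$

For $L=I$ the second assumption is empty. For $k=1$ it is only a rank condition on $LaL'$, and correlation between the layers is unrestricted. An example of any depth is $\sigma=\operatorname{diag}(s(x^1),\dots,s(x^k),1)$ with $s=2+\tanh$.

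Let $\Delta=\Delta_n$ be such that $n\Delta$ and $1/\Delta$ are integers, and call $s_i=i\Delta$ the *knots*. The even half-step keeps the path fixed at the even knots. The odd half-step keeps it fixed at time $0$ and at the odd knots. The remaining segments are the *blocks*; the last one may have a free right end. Given $V$ and the fixed values, the blocks are independent.

Each block receives one independence Metropolis–Hastings update. Let $w$ be the density of its conditional law with respect to the proposal. The proposals are *admissible* if $\mathbb P(w>n^\epsilon)$ is negligible for each $\epsilon>0$, uniformly over blocks, under the joint law of $(X,V)$. Exact draws have $w=1$.

Let $\mathsf P$ be the kernel of one sweep, that is, an even half-step followed by an odd one. Put
$$\delta_j=n^{-2^{-j-1}},\qquad \tau_n=(1+\delta_k/\Delta)^2.$$
Thus $\delta_0^2=1/n$ and $\delta_{j+1}^2=\delta_j$. Initial laws $\mu_V$ may depend measurably on the data.

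**Theorem 2.3.** *Suppose assumptions 2.1 and 2.2 hold and the proposals are admissible. Let $\epsilon,A>0$.*

1. *If $\mu_V\le n^A\pi_V$ and $s\ge n^\epsilon\tau_n$, then $\mathbb E\|\mu_V\mathsf P^s-\pi_V\|_{TV}$ is negligible.*
2. *There are laws $\mu_V\le2\pi_V$ such that $\liminf_n\mathbb E\|\mu_V\mathsf P^s-\pi_V\|_{TV}\ge1/2$ whenever $s\le n^{-\epsilon}\tau_n$.*

In the next result the auxiliary process of a guided proposal is $\sigma(y)W$. Here $y$ is the value at the right end of the block, or at the left end if the right end is free.

**Proposition 2.4.** *Under assumption 2.1 the following proposals are admissible.*

*(a) For $\Delta=1/n$: the guided proposals of van der Meulen and Schauer (2018), with any fixed nondegenerate Gaussian auxiliary error density $\tilde q$.*

*(b) For $\Delta\le n^{-1/2-\gamma}$ with fixed $\gamma>0$: the guided bridges of Schauer et al. (2017), which ignore the data inside the block. On a block with a free end the unconditioned diffusion is proposed.*

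Now let the coefficients depend on a parameter.

**Assumption 2.5.** The parameter $\theta=(\theta^1,\dots,\theta^{k+1})$, in which some groups may be empty, ranges over a compact box. Its prior density is bounded above and away from zero. Assumption 2.1 holds jointly in $(\theta,x)$, assumption 2.2 holds uniformly in $\theta$, and $A_j$ depends on $\theta$ only through $\theta^{\le j+1}$. There are estimators such that $(\hat\theta^j-\theta^j)/\delta_j$ is tight for every $j$ when $\theta$ is drawn from the prior.

The last requirement is an identifiability condition. For $k=0$ it asks for the usual rate $n^{-1/4}$; see Gloter and Jacod (2001). We do not verify it here.

**Theorem 2.6.** *Suppose assumption 2.5 holds and $\theta$ is drawn from the prior. Let $\pi_V$ be the posterior of $(\theta,X)$. Let a sweep redraw $(\theta,X)$ exactly given the even knot values, and then exactly given the odd knot values. If $\mu_V\le M\pi_V$ for a fixed $M$, and $s\ge n^\epsilon\tau_n$, then $\mathbb E\|\mu_V\mathsf P^s-\pi_V\|_{TV}\to0$. Part 2 of theorem 2.3 also holds for this sampler.*

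**Remark 2.7.** All results concern the continuous-time sampler. Theorem 2.6 treats an idealised parameter update, not the Metropolis step of the innovation scheme. Nothing is claimed about cold starts, or about models in which the rank condition fails.

## 3 Integration by parts

The law of $X$ depends on $\sigma$ only through $a$, so we take $\sigma$ to be the lower triangular Cholesky factor. Its rows $\sigma^l$ in layer $l$ then depend only on $x^{\le l+1}$.

Start $X$ from $x$ at time $s$. A *test function* has the form $F(V,X_{r_1},\dots,X_{r_m})$. It is measurable in $V$ and continuously differentiable in the path values, and both $F$ and its gradient grow at most polynomially. For a process $D$, put $\partial_DF=\sum_iD_{r_i}'\nabla_iF$.

A *pair* with initial value $v$ consists of a random variable $G$ and a process $D$, both with all moments finite, such that
$$\partial_v\mathbb E^{s,x}F=\mathbb E^{s,x}[\partial_DF+FG]\tag{3.1}$$
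for all test functions. We call $G$ the *weight* and $D$ the *field*. The field need not be adapted. The pair *lives on* $I=[s,t]$ if it is determined by the path and the data in $I$ and $D$ vanishes after $t$. It is *closed* if moreover $v=0$.

Three rules follow directly from (3.1).

* Weights have mean zero.
* Closed pairs started at later times can be multiplied by functions of their past and added. This follows by conditioning on that past.
* If $(G,D)$ is closed and $\beta$ is a test function, then $(\beta G+\partial_D\beta,\ \beta D)$ is closed.

Apply (3.1) to $F\phi(V)$ and to $\phi(V)$ for arbitrary bounded $\phi$. The quotient rule gives
$$\partial_v\mathbb E^{s,x}[F\mid V]=\mathbb E^{s,x}[\partial_DF\mid V]+\operatorname{Cov}^{s,x}(F,G\mid V).\tag{3.2}$$

### 3.1 Variations

A *variation* is a triple $(D,u,e)$, adapted to $X$ and with moments of all orders bounded in time, such that
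$$dD=(f+\partial_D\sigma)\,dW+(\partial_Db+\sigma u)\,dt,\qquad e_i=f^{-1}_i+D^0_{t_i}.$$
Its *forcing* consists of the rows $f^0,\dots,f^k$ of $f$ together with the sequence $f^{-1}$, which we regard as row $-1$. Its weight is
$$N=\sum_i\psi(\eta_i)'e_i-\int u'\,dW.$$
It lives on $I$ if all these objects vanish after $I$. It is closed if also $D_s=0$.

**Lemma 3.1.** *If the forcing is zero, then $(N,D)$ is a pair with initial value $D_s$.*

*Proof.* First let $u$ be bounded. Let $X^\varepsilon$ start at $x+\varepsilon D_s$ and be driven by $W+\varepsilon\int u\,dt$. Its derivative at $\varepsilon=0$ is $D$. With $\mathcal E$ the stochastic exponential, Girsanov's theorem gives
$$\mathbb E^{s,x+\varepsilon D_s}F=\mathbb E\Big[\mathcal E\Big(-\varepsilon\!\int u'dW\Big)\int F(y,X^\varepsilon)\prod_iq(y_i-X^{\varepsilon,0}_{t_i})\,dy\Big].$$
Differentiate at zero. For general $u$, truncate and pass to the limit in $L^p$. ∎

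Let $\lambda\in[1/n,1]$ and $\lambda_l=\lambda\wedge\delta_l$. For a given $p\ge2$, measure a forcing by
$$\|f\|_{(\lambda)}^2=\sum_i\|f_i^{-1}\|_p^2+\sum_{l=0}^k\lambda_l^{-1}\int\|f^l_t\|_p^2\,dt.$$

**Lemma 3.2.** *Given $v$ and a forcing $f$, put $Q=\|f\|_{(\lambda)}^2+\sum_l|v^l|^2/\lambda_l$. There is a variation with initial value $v$ and forcing $f$ such that*
$$\|N\|_p^2\le C_pQ,\qquad \sum_i\|D^l_{r_i}\|_p^2\le C_p(1+\lambda_l/h)\lambda_lQ\tag{3.3}$$
*for any times $r_i$ at mutual distance at least $h$. If $I$ has length at least $\lambda/4$ and $f$ vanishes from $\lambda/4$ before its end onwards, the variation can be chosen to live on $I$.*

*Proof.* Choose $\sigma u=-\partial_Db-(D^l/\lambda_l)_l$, and put $\phi_l(t)=\|D_t^l\|_p^2$. We have $|\partial_D\sigma^l|\le C|D^{\le l+1}|$. Variation of constants and Burkholder's inequality therefore give
$$\phi_l(t)\le C\int_{[s,t]}e^{-2(t-r)/\lambda_l}\varrho_l(dr).\tag{3.4}$$
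Here $\varrho_l$ has an atom $|v^l|^2$ at $s$ and density $\|f^l\|_p^2+\sum_{i\le l+1}\phi_i$.

Let $\lambda_ly_l$ be the total mass of $\varrho_l$, and put $y_{k+1}=0$. Then $\int\phi_l\le C\lambda_l^2y_l$. Since $\lambda_{l+1}^2\le\lambda_l$,
$$y_l\le Q+Cy_{l+1}+C\delta_k\sum_iy_i .$$
Descending induction on $l$, together with $\delta_k\to0$, gives $y_l\le CQ$. Summing (3.4) over the $r_i$ proves the second bound in (3.3). In particular $\sum_i\|D^0_{t_i}\|_p^2\le CQ$, because $n\lambda_0^2\le1$. Also $\int\|u\|_p^2\le CQ$. The first bound follows by Burkholder's inequality.

For the last assertion, multiply the variation by a function $\chi$ that decreases linearly from $1$ to $0$ on the last $\lambda/4$ of $I$. This adds $\dot\chi\sigma^{-1}D$ to the control, and $\lambda^{-2}\int\phi_l\le CQ$. ∎

### 3.2 Weights that are almost functions of the data

Put $K_j=\lceil n^{\kappa^{j+1}}\rceil$ for a small $\kappa>0$. Exponents $C$ of these numbers depend only on $k$. The following result is the core of the argument. It is proved in section 7.

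**Proposition 3.3.** *For every sufficiently small $\kappa$ the following hold.*

*(a) Let $|x|\le(\log n)^{2/3}$ and $s<1$, and let $v$ be a column of $\sigma(x)$ in layer $j$. There is a pair with initial value $\delta_j^{1/2}v$, living on $[s,(s+(K_j+3)\delta_j)\wedge1]$, such that*
$$D^l\prec K_0^C\delta_l^{1/2},\qquad G=S+R,\qquad R\prec K_j^{-1},$$
*where $S$ is a function of $(s,x,V)$.*

*(b) There is a closed pair started at $(0,x_0)$ with $G\prec1$, for which the first coordinate of $D^k$ equals $\delta_k^{1/2}(1+O_\prec(K_k^{-1}))$ on $[\delta_k,2\delta_k]$.*

## 4 A Poincaré inequality for the smoothing distribution

For a function of $V$ and the knot values, write $\nabla_i^l$ for the gradient in $X^l_{s_i}$, and set
$$|\nabla F|_\Delta^2=\sum_{i,l}(\Delta\wedge\delta_l)\,|\nabla^l_iF|^2.$$

**Theorem 4.1.** *Suppose assumptions 2.1 and 2.2 hold, and let $\epsilon,A>0$. Let $F$ be a function of $V$ and the knot values, with $|F|\le1$, that is continuously differentiable in the knot values with locally bounded gradient. Then*
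$$\mathbb E\operatorname{Var}(F\mid V)\le n^\epsilon\tau_n\,\mathbb E|\nabla F|^2_\Delta+n^{-A}(1+\|\nabla F\|_4^2).$$

*Proof.* By a cutoff we may assume that $F$ is a test function. Let $\mathcal G_t=\sigma(V,X_r:r\le t)$ and $M_t=\mathbb E[F\mid\mathcal G_t]$. Between observation times $M_t=m(t,X_t)$. Here $m$ depends also on $V$ and the earlier knot values, and is a ratio of two solutions of the backward equation. The martingale $M$ is bounded and continuous. As $\pi_V$ is equivalent to the law of $X$, Itô's formula identifies its quadratic variation, and
$$\mathcal V:=\mathbb E\operatorname{Var}(F\mid V)=\int_0^1\mathbb E|\sigma'\nabla m(t,X_t)|^2\,dt.\tag{4.1}$$

Let $v$ be a column of $\sigma(X_t)$ in layer $j$, and put $t^+=(t+(K_j+3)\delta_j)\wedge1$. Apply (3.2) to the pair of proposition 3.3(a). The term $S$ drops out of the covariance, and $R$ is $\mathcal G_{t^+}$-measurable. Hence
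$$\delta_j^{1/2}\partial_vm=\mathbb E[\partial_DF\mid\mathcal G_t]+\mathbb E[(M_{t^+}-M_t)R\mid\mathcal G_t].$$

Outside an event in $\mathcal G_t$ of negligible probability we have $|X_t|\le(\log n)^{2/3}$, $\mathbb E[R^2\mid\mathcal G_t]\le K_j^{-3/2}$, and $\mathbb E[|D^l_{s_i}|^2\mid\mathcal G_t]\le K_0^C\delta_l$ for all $i$ and $l$. There, by Cauchy–Schwarz,
$$\delta_j|\partial_vm|^2\le K_0^C\Big(1+\frac{\delta_j}\Delta\Big)\sum_{s_i\in[t,t^+]}\sum_l\delta_l\,\mathbb E\big[|\nabla_i^lF|^2\mid\mathcal G_t\big]+2K_j^{-3/2}\,\mathbb E\big[(M_{t^+}-M_t)^2\mid\mathcal G_t\big].$$
On the exceptional event we use Hölder's inequality and the crude bound $\|\nabla m\|_3\le n^C(1+\|\nabla F\|_4)$. This bound follows from (3.2) and lemma 3.2 with $f=0$.

Now integrate over $t$. Each knot lies in $[t,t^+]$ for a set of times of measure at most $(K_j+3)\delta_j$. Likewise $\int\mathbb E(M_{t^+}-M_t)^2dt\le(K_j+3)\delta_j\mathcal V$. Summing over the columns in (4.1) gives
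$$\mathcal V\le K_0^C\Big(1+\frac{\delta_k}\Delta\Big)\sum_{i,l}\delta_l\,\mathbb E|\nabla_i^lF|^2+CK_k^{-1/2}\mathcal V+n^{-A-1}(1+\|\nabla F\|_4^2).$$
Absorb the middle term into the left side. Then use $\delta_l\le(1+\delta_k/\Delta)(\Delta\wedge\delta_l)$ and take $\kappa$ small. ∎

### 4.1 From gradients to blocks

Let $p_i(x,y)$ be the joint density of the data in $(s_{i-1},s_i]$ and of $X_{s_i}=y$, given $X_{s_{i-1}}=x$.

**Lemma 4.2.** *At the true path and data, $\nabla_x^l\log p_i\prec(\Delta\wedge\delta_l)^{-1/2}$. For $i\ge2$ the same holds for $\nabla_y^l\log p_i$.*

*Proof.* Use lemma 3.2 on $[s_{i-1},s_i]$ with $\lambda=\Delta$ and $f=0$. The field vanishes at $s_i$. By (3.1), $\partial_v\log p_i$ is a conditional expectation of $N$, which proves the first claim.

The adjoint of the generator has the same matrix $a$, a smooth bounded drift, and a smooth bounded potential $c^*$. For fixed $y$, therefore, $p_i$ is the density of the end point and the data for a diffusion $X^*$ run backwards from $y$, weighted by $\exp\int c^*(X^*)$. The preceding argument applies to $X^*$. The weight acquires the extra term $\int\partial_Dc^*$, and a term $\psi(\eta)'v^0$ from the observation at $s_i$.

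Put $Z=(\Delta\wedge\delta_l)^{1/2}|\nabla^l_y\log p_i|$. It follows that, for every $y$ and $r$, the integral of $e^{|x-y|}Z^rp_i$ over $x$ and the data is at most $C_r$. For $i\ge2$ the density of $X_{s_{i-1}}$ is at most $Cn^{d/2}e^{-|x-x_0|}$, by the Gaussian upper bound. Hence $\mathbb EZ^r\le C_rn^{d/2}$ for all $r$, which gives $Z\prec1$. ∎

Let $\Pi_e$ be conditional expectation given $V$ and the even knot values, and put $\mathcal V_e(f)=\|f-\Pi_ef\|_2^2$. Define $\Pi_o$ and $\mathcal V_o$ in the same way.

**Proposition 4.3.** *For all measurable $f(V,X)$ with $|f|\le1$,*
$$\mathbb E\operatorname{Var}(f\mid V)\le n^\epsilon\tau_n\big(\mathcal V_e(f)+\mathcal V_o(f)\big)+n^{-A}.$$

*Proof.* Suppose first that $f=\Pi_of$, and put $g=\Pi_ef$. Given $V$ and the even knots, the odd knot values are independent. For even $i$,
$$\nabla_ig=\operatorname{Cov}(f,\nabla_y\log p_i)+\operatorname{Cov}(f,\nabla_x\log p_{i+1}),$$
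where the covariances are conditional and the last term is absent if $s_i=1$.

Each score involves a single odd knot. By independence, the conditional variances of the projections of $f$ onto single odd knots sum to at most the conditional variance of $f$. Cauchy–Schwarz and lemma 4.2 give $\nabla g\prec n^2$ and
$$\mathbb E|\nabla g|_\Delta^2\le n^\epsilon\,\mathcal V_e(f)+n^{-A}.\tag{4.2}$$
Now use $\mathbb E\operatorname{Var}(f\mid V)=\mathcal V_e(f)+\mathbb E\operatorname{Var}(g\mid V)$ and theorem 4.1.

For general $f$, apply this to $\Pi_of$, and note that $\mathcal V_e(\Pi_of)\le2\mathcal V_e(f)+2\mathcal V_o(f)$. ∎

## 5 Proof of theorem 2.3

We work in $L^2$ of the joint law of $(X,V)$. The update $\mathsf P_i$ of one block consists of a holding part and a part with density $\min(1/w(x),1/w(y))$ with respect to the target. This function is positive semidefinite. Hence $\mathsf P_i$ and the half-steps $\mathsf P_e,\mathsf P_o$ are positive self-adjoint contractions. Put $\mathcal D_e(f)=\langle f,(I-\mathsf P_e)f\rangle$, and define $\mathcal D_o$ likewise.

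**Upper bound.** Let $|f|\le1$, and let $\Pi_i$ be the exact update of the block. Write the conditional variance as a double integral and restrict it to $\{w\le n^\epsilon\}^2$. This gives
$$\|f-\Pi_if\|_2^2\le n^\epsilon\langle f,(I-\mathsf P_i)f\rangle+4\,\mathbb P(w>n^\epsilon).$$
By positivity, $\|f\|_2^2-\|\mathsf P_if\|_2^2\ge\langle f,(I-\mathsf P_i)f\rangle$. Iterating, $\|\mathsf P_i^rf-\Pi_if\|_2$ is negligible for $r=\lceil n^{2\epsilon}\rceil$. The updates within a half-step commute and there are at most $n$ of them. So $\|\mathsf P_e^rf-\Pi_ef\|_2$ is negligible as well. Since $I-\mathsf P_e^r\le r(I-\mathsf P_e)$,
$$\mathcal V_e(f)\le r\,\mathcal D_e(f)+n^{-A},$$
and the same holds for the odd half-step.

Next, $\mathcal D_o(f)\le2\mathcal D_o(\mathsf P_ef)+2\mathcal D_e(f)$. Therefore
$$\|f\|_2^2-\|\mathsf P_o\mathsf P_ef\|_2^2\ge\mathcal D_e(f)+\mathcal D_o(\mathsf P_ef)\ge\tfrac13\big(\mathcal D_e(f)+\mathcal D_o(f)\big).$$

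Let $f_s$ be the density of $\mu_V\mathsf P^s$ with respect to $\pi_V$. Then $f_{s+1}=\mathsf P_o\mathsf P_ef_s$ and $f_s\le n^A$. Apply the last two displays and proposition 4.3 to $n^{-A}f_s$, with a smaller $\epsilon$. For any $A'$,
$$\|f_{s+1}-1\|_2^2\le\big(1-n^{-\epsilon/2}\tau_n^{-1}\big)\|f_s-1\|_2^2+n^{-A'}.$$
Iteration proves part 1.

**Lower bound.** If $\tau_n<n^\epsilon$, then $s=0$, and we condition $\pi_V$ on any set of probability $1/2$. Otherwise let $F$ be $\delta_k^{-1/2}$ times the average of the first coordinate of $X^k$ over the knots in $[\delta_k,2\delta_k]$. Let $m(V)$ be its posterior median, and put $\mu_V=\pi_V(\,\cdot\mid F\le m)$.

Replacing each odd knot value by the mean of its two neighbours changes $F$ by $O(\Delta/\delta_k)$ in $L^2$, by Itô's isometry. Thus $\mathcal D_e(F)\le\mathcal V_e(F)\le C/\tau_n$, and likewise for $\mathcal D_o(F)$. With $\mathsf Q=\mathsf P_e^{1/2}\mathsf P_o\mathsf P_e^{1/2}$ we have $\mathsf P^s\mathsf P_e=\mathsf P_e^{1/2}\mathsf Q^s\mathsf P_e^{1/2}$. Since $I-\mathsf Q^s\le s(I-\mathsf Q)$,
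$$\langle F,(I-\mathsf P^s\mathsf P_e)F\rangle\le\mathcal D_e(F)+s\,\langle F,(I-\mathsf P_e\mathsf P_o\mathsf P_e)F\rangle .$$
Each of these forms is half a mean squared increment of $F$ along the stationary chain. By the triangle inequality, the mean squared increment over $s$ sweeps is at most $C(s+1)/\tau_n\le Cn^{-\epsilon}$.

Take a smooth increasing function $H$, bounded and with bounded derivative, such that $\dot H\ge1$ on $[-1,1]$. Let $r=n^{-\epsilon/3}$. For the pair of proposition 3.3(b),
$$\mathbb E\big[\dot H((F-m)/r)\,\partial_DF\big]=-r\,\mathbb E\big[H((F-m)/r)\,G\big]\to0 .$$
As $\partial_DF=1+O_\prec(K_k^{-1})$, we get $\mathbb P(|F-m|\le r)\to0$. By Chebyshev's inequality, the chain started from $\mu_V$ lies in $\{F\le m\}$ after $s$ sweeps with probability tending to one. This set has posterior probability $1/2$. ∎

## 6 Proof of theorem 2.6

The lower bound is proved as above, with $m(V)$ the median under the joint posterior. We turn to the upper bound. All earlier estimates are uniform in $\theta$.

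**Step 1: reduction to a function of the parameter.** The half-steps are now orthogonal projections, and $\|f_0\|_2\le M$. So among the first $n^\epsilon\tau_n$ sweeps there is one whose density $f=f(V,X_{\rm odd})$ satisfies
$$\mathcal V:=\mathbb E\operatorname{Var}(f\mid V,X_{\rm even})\le Cn^{-\epsilon}/\tau_n .$$
The total variation distance is nonincreasing, so it suffices to show that $f\to1$ in $L^1$.

Put $g=\mathbb E[f\mid\theta,V,X_{\rm even}]$ and $m=\mathbb E[f\mid\theta,V]$. By (4.2) and proposition 4.3,
$$\tau_n\,\mathbb E|\nabla g|_\Delta^2+\|f-m\|_2^2\le n^{-\epsilon/2}.\tag{6.1}$$
We use the rescaled parameter $\vartheta=(\theta^j/\delta_j)_j$. Let $\partial$ denote the derivative in one coordinate of $\vartheta^j$.

**Step 2: $\mathbb E|\partial m|\to0$.** The matrix $\partial\sigma$ is $O(\delta_j)$, and its rows vanish in the layers before $j-1$. Hence $\|\partial\sigma\|_{(1)}\le C$. Take the variation of lemma 3.2 with this forcing and $v=0$. Repeating the proof of lemma 3.1 with the parameter perturbed gives
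$$\partial m=\mathbb E[\partial g+\partial_Dg\mid\theta,V]+\operatorname{Cov}\Big(g,\ N+\int(\sigma^{-1}\partial b)'dW\ \Big|\ \theta,V\Big).$$
The covariance tends to zero in $L^1$ by (6.1). By (3.3), $\sum_{i,l}\|D^l_{s_i}\|_2^2/(\Delta\wedge\delta_l)\le C\tau_n$. Thus $\mathbb E|\partial_Dg|\to0$ too.

The term $\partial g$ is the conditional covariance of $f$ with $\sum_i\partial\log p_i$. To bound $\partial\log p_i$, perturb the parameter separately on the two halves of $[s_{i-1},s_i]$. For the first half use lemma 3.2 with $\lambda=\Delta$. For the second half use it in reversed time on the last three quarters of the interval, as in lemma 4.2, and then take a conditional expectation. Both contributions are $\prec\delta_j(1+\Delta/\delta_{j-1})^{1/2}$.

These scores are martingale differences. The second moment of their sum is therefore $\prec1+\delta_{j-1}/\Delta\le\tau_n$. Hence $\mathbb E|\partial g|\prec(\tau_n\mathcal V)^{1/2}$, which tends to zero polynomially.

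**Step 3: the posterior of $\vartheta$ has no bottleneck.** Let $\varpi$ be its density. We claim that, for $|u|\le R$ and on the event that $\vartheta+u$ lies in the rescaled box,
$$\mathbb E\sup_{0\le t\le1}\log\frac{\varpi(\vartheta)}{\varpi(\vartheta+tu)}\le C_R.\tag{6.2}$$
Let $X^{(t)}$ start at $x_0$ and solve
$$dX^{(t)}_r=\sigma(\vartheta+tu,X^{(t)}_r)\,dW_r+b(\vartheta,X_r)\,dr-\big((X^{(t),l}_r-X^l_r)/\delta_l\big)_l\,dr.$$
Then $X^{(0)}=X$. The derivative $\partial_tX^{(t)}$ solves the feedback equation of lemma 3.2 along $X^{(t)}$, with a forcing of bounded norm. The bounds in that proof hold for it and, after integration over $t$, for $X^{(t)}-X$.

Let $\mathcal L_t$ be the Girsanov density under which $X^{(t)}$ has drift $b(\vartheta+tu,X^{(t)})$, multiplied by $\prod_iq(V_i-X^{(t),0}_{t_i})/q(\eta_i)$. The bounds just mentioned give $\mathbb E|\partial_t\log\mathcal L_t|\le C_R$. The likelihood ratio of the data is $\mathbb E[\mathcal L_t\mid\theta,V]$. By Jensen's inequality its logarithm is at least $-\mathbb E[\sup_t|\log\mathcal L_t|\mid\theta,V]$. This proves (6.2).

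**Step 4: conclusion.** Fix $u$. On the event $\varpi(\vartheta)\le B\inf_t\varpi(\vartheta+tu)$, the expectation of $|m(\vartheta+u)-m(\vartheta)|$ is at most $B|u|\,\mathbb E|\nabla_\vartheta m|$. By step 2 and (6.2), this difference tends to zero in probability.

Let $\tilde\vartheta$ be a second, conditionally independent posterior draw. Both draws lie within a tight distance of the rescaled estimator, so $\tilde\vartheta-\vartheta$ is tight. Averaging (6.2) over $|u|\le1$, and using Jensen's inequality and $\int\varpi=1$, shows that $\varpi(\tilde\vartheta)$ is tight. On the event $\{|\tilde\vartheta-\vartheta|\le R,\ \varpi(\tilde\vartheta)\le B\}$, the conditional density of $\tilde\vartheta-\vartheta$ is at most $B$. Dominated convergence in $u$ gives $m(\tilde\vartheta)-m(\vartheta)\to0$ in probability.

The function $m$ is bounded and has posterior mean one, so $m\to1$ in $L^1$. By (6.1) the same holds for $f$. ∎

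## 7 Proofs and lemmas

### 7.1 Pseudo-observations

Fix a base point $x_*$ with $|x_*|\le(\log n)^{2/3}$. Shift time so that the interval under consideration starts at $0$; all bounds are uniform in this shift. Put
$$\rho=\delta_k^{1/4},\qquad\epsilon_0=\rho^{1/2},\qquad\epsilon_{j+1}=K_j^{-1/2}.$$
Only finitely many exponents $C$ occur below. For small $\kappa$ they all satisfy
$$K_0^C\rho\le\epsilon_0\le\epsilon_j,\qquad K_j^C\epsilon_j\le K_j^{-1}.\tag{7.1}$$
A term is *minor* if it is $\prec K_0^C\rho$.

Let $h_0=1/n$, and let $h_{j+1}$ be the least multiple of $h_j$ that is at least $(K_j+3)\delta_j$. A *$j$-unit* is an interval of length $h_j$. Put $\nu_j=h_j/\delta_j^2$, so that $\nu_0=1$ and $\nu_{j+1}\sim K_j$.

For a random field indexed by the starting point $x$, write $Z=O_*(r)$ if $Z$ and each of its $x$-derivatives are $\prec K_0^Cr$, uniformly in $x\in\mathbb R^d$. Standard flow estimates (Kunita, 1990, chapter 4) and Burkholder's inequality give
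$$X_t-x=O_*(t^{1/2}),\qquad X_t-x-\sigma(x)W_t=O_*(t).$$

Let $E$ embed $\mathbb R^{d_j}$ as the last layer of $x^{\le j}$. For $v$ in layer $j$, let $\mathcal Bv$ be the constant forcing with row $-1$ equal to $v^0$ and remaining rows $\partial_v\sigma(x_*)$. Its rows before $j-1$ vanish.

**Lemma 7.1.** *For each $j\le k$ there are a statistic $Y$ of the data in a $j$-unit, of polynomial growth, and a positive definite matrix $\Lambda$ with $\Lambda,\Lambda^{-1}\prec1$, such that the following hold.*

*(a) $Y=\mu(x)+\nu_j^{-1/2}E\zeta(x)+O_*(\delta_j)$. Here $\mu$ is deterministic, $\zeta$ is a centred function of $W$ and the errors in the unit, and both depend on $x$ only through $x^{\le j}$. Moreover $\nabla\mu$ and $\zeta$ are $O_*(1)$, and $\nabla\mu(x_*)$ is the identity on $x^{\le j}$.*

*(b) $\zeta(x_*)\prec1$ and $h_j^{-1/2}\,\mathbb E[\zeta(x_*)W_{h_j}']\prec\epsilon_j$.*

*(c) Let $v$ be a basis vector of layer $j$, and let $|x-x_*|\le(k+1-j)\rho$. On the unit there are a closed variation, with weight $N$ and a bounded deterministic forcing $f$ that does not depend on $x$, and a closed pair with weight $G$, such that*
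$$\|f-\mathcal Bv\|_{(\delta_j)}\prec\nu_j^{1/2}\epsilon_j,\qquad N-G-\nu_j^{1/2}v'\Lambda\zeta(x_*)\prec\nu_j^{1/2}\epsilon_j.$$
*In layer $l$, both fields are $\prec K_0^C\delta_{l\wedge(j-1)}^{1/2}$. For $j=0$ they vanish.*

For $j=0$ the unit contains one observation $V_i$. Take
$$\Lambda=\mathbb E[\psi(\eta)\psi(\eta)']=\mathbb E\nabla\psi(\eta),\qquad Y=\Lambda^{-1}\psi(V_i-x_*^0).$$
Then (a) and (b) hold with $\mu+\zeta=\Lambda^{-1}\psi(x^0-x^0_*+\eta_i)$. For (c), take $D=0$, $u=0$, $e_i=v$ and $G=0$. The induction step is in section 7.3.

### 7.2 Displacing one layer

Assume lemma 7.1 at level $j$. Write $\delta=\delta_j$ and $K=K_j$. Rescale time by $\delta$, so that $w_t=\delta^{-1/2}W_{\delta t}$ is a Brownian motion and units have length $\mathsf h=\nu_j\delta$. Note that $\mathsf h^{1/2}$ is minor. Index the successive units by $i\ge0$, and let $[t]$ be the index of the unit containing $t$.

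Let $\bar\sigma$ be the Cholesky factor of $A=A_j(x_*)$, and let $\varsigma$ be its last diagonal block. Put
$$U=\bar\sigma w^{\le j},\qquad c=\varsigma\varsigma'=(E'A^{-1}E)^{-1}.$$
Let $J$ be the matrix of the layer-$j$ columns of $\sigma(x_*)$, multiplied on the right by $\varsigma^{-1}$. Its rows vanish before layer $j$ and form the identity in layer $j$. Finally put
$$z(\varphi)=\mathsf h^{1/2}\sum_i\varphi(i\mathsf h)\,\Lambda\zeta_i(x_*).$$

Let $\varphi$ be a deterministic function on $[0,K+3]$ with boundedly many Lipschitz pieces, whose size and Lipschitz constants are $\prec K^C$. Then
$$\hat S(\varphi):=\delta^{-1/2}\!\int\varphi(t)\big(Y_{[t]}-\mu(x)\big)dt=\bar S(\varphi;x)+O_*(\delta^{1/2}),\tag{7.2}$$
where
$$\bar S(\varphi;x)=\int\varphi(t)\big(\nabla\mu(x)\sigma(x)w_t+\mathsf h^{-1/2}E\zeta_{[t]}(x)\big)dt=O_*(1).$$
To see this, apply (a) on each unit and expand $\mu$ to first order. The terms $\zeta_i(X_{ih_j})-\zeta_i(x)$ are martingale differences of size $O_*(\delta^{1/2})$, and are summed by Burkholder's inequality.

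The field $\bar S$ depends only on $x^{\le j+1}$. For $|x-x_*|\le k\rho$, up to minor terms,
$$\hat S(\varphi)=\bar S(\varphi;x_*)=\int\varphi\, U\,dt+z(\varphi E\Lambda^{-1}).\tag{7.3}$$

A *profile* is an adapted $\mathbb R^{d_j}$-valued process $\xi$ on $[0,T]$, $T\le K+3$, with $d\xi=\gamma_t\,dw+\dot\xi\,dt$. We require that $\xi_0$ and $\gamma$ are deterministic and bounded, and that $\xi,\dot\xi\prec K^C$. We also require either that $\xi_T=0$ and $[0,T+2]$ lies in the observation period, or that the period ends at $T$. Put
$$\mathcal N(\xi)=z(\xi')-\int\dot\xi'E'A^{-1}dU .$$

**Lemma 7.2.** *Let $|x-x_*|\le(k-j)\rho$ and let $\xi$ be a profile. There are a variation $(D,u,e)$ with initial value $\delta^{1/2}J\xi_0$ and forcing exactly $J\gamma$, and a closed pair $(G,\tilde D)$. Both live on the part of $[0,T+2]$ within the observation period, and*
$$N-G-\mathcal N(\xi),\qquad\delta^{-1/2}D-J\xi,\qquad\delta^{-1/2}\tilde D$$
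*are all $\prec K^C\epsilon_j$. In layer $l$, both fields are $\prec K_0^C\delta_{l\wedge j}^{1/2}$.*

*Proof.* We add three variations.

The first has field $\delta^{1/2}J\xi$ and $e=0$. Its weight is $-\int\dot\xi'E'A^{-1}dU$ plus a minor term. Its forcing is $J\gamma-\delta^{1/2}\mathcal B\xi$ plus a term of minor norm $\|\cdot\|_{(\delta)}$. Indeed, in row $j-1$ the only error comes from freezing the coefficient at $x_*$. The rows from $j$ on contribute $\prec K^C\delta^{1/2}$ to the norm.

The second is the sum, over the complete units, of the variations in (c), extended linearly to $v=\delta^{1/2}\xi_{i\mathsf h}$. The same sum of the pairs in (c) defines $(G,\tilde D)$. If a unit starts outside the range of (c) we use zero, which happens with negligible probability.

The errors in the weights are martingale differences. There are at most $T/\mathsf h+1$ of them, each $\prec K^C\mathsf h^{1/2}\epsilon_j$. So the weight of the second variation, minus $G$, equals $z(\xi')+O_\prec(K^C\epsilon_j)$. The errors in the forcing add in squares in the same way. Replacing $\xi_{i\mathsf h}$ by $\xi_t$, or omitting a last incomplete unit, changes the forcing by a minor amount. The forcing of the second variation is thus $\delta^{1/2}\mathcal B\xi$, up to a term of norm $\prec K^C\epsilon_j$.

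The third variation cancels the remaining error in the forcing. It is supplied by lemma 3.2 with $\lambda=\delta$. The bounds on the fields follow from (c) and (3.3). ∎

### 7.3 Proof of lemma 7.1: the induction step

Let $j<k$, and let $v$ be a basis vector of layer $j+1$. Put $\gamma=\partial_v\sigma^j(x_*)$, and define $B$ by $\gamma w=BU$. Then
$$g^v:=\partial_vA_j(x_*)=EBA+AB'E'.$$

Let $\phi_0=K^{-1/2}$ and $\phi_r(t)=(2/K)^{1/2}\cos\omega_rt$, with $\omega_r=\pi r/K$, be the cosine basis of $L^2[0,K]$. Put $\Phi_r(t)=\int_0^t\phi_r$ and $\alpha_r=\int_0^K\phi_r\,dU$. For $1\le r\le K^2$ define
$$\Sigma_r=\omega_r^2\Lambda^{-1},\qquad\varepsilon_r=\Sigma_r\,z(\Phi_r),\qquad S_r=\alpha_r+E\varepsilon_r,$$
$$C_r=A+E\Sigma_rE',\qquad M_r^v=C_r^{-1}g^vC_r^{-1}.$$
Sums over $r$ run over this range unless stated otherwise. Since $C_r^{-1}E=A^{-1}Ec\,(c+\Sigma_r)^{-1}$,
$$M_r^v\prec(1+\omega_r^2)^{-1},\qquad E'M_r^vE\prec(1+\omega_r^2)^{-2}.\tag{7.4}$$
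By partial integration and (7.3), up to a minor term,
$$S_r=\phi_r(K)U_K+\hat S(\omega_r^2\Phi_r).\tag{7.5}$$

We use the following bound twice. Let $Z_i$ be independent, and let $Q=\sum_{i,i'}Q_{ii'}(Z_i,Z_{i'})$, where the off-diagonal terms are centred in each argument. Two applications of Burkholder's inequality give
$$\|Q-\mathbb EQ\|_p^2\le C_p\sum_{i,i'}\|Q_{ii'}\|_p^2.\tag{7.6}$$

**Step 1: an identity for one frequency.** Regard $\alpha_r$ and $\varepsilon_r$ as free variables, and put $y_r=E'A^{-1}\alpha_r-\Sigma_r^{-1}\varepsilon_r$. If $y_r=0$, then $S_r=C_rA^{-1}\alpha_r$, and hence
$$(B\alpha_r)'\Sigma_r^{-1}\varepsilon_r=\tfrac12S_r'M_r^vS_r .$$
The variables $(S_r,y_r)$ are linear coordinates, because $y_r=E'A^{-1}S_r-(c^{-1}+\Sigma_r^{-1})\varepsilon_r$. So there is a linear function $\beta_r$ of $(\alpha_r,S_r)$, with coefficients $\prec K^C$, such that identically
$$(B\alpha_r)'\Sigma_r^{-1}\varepsilon_r+\beta_r'y_r=\tfrac12S_r'M_r^vS_r.\tag{7.7}$$
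Put also $\beta_0=B\alpha_0$.

**Step 2: the variation and the pair.** Let $\chi$ equal $1$ on $[0,K]$ and decrease linearly to $0$ at $K+1$. Apply lemma 7.2 to the profile $\xi=\chi BU_{t\wedge K}$. This gives the variation required in (c), with weight $N$, together with a first closed pair.

The forcing is $J\gamma\mathbf 1_{[0,K]}$. In row $j$ it differs from $\mathcal Bv$ only for a bounded rescaled time. The later rows contribute $O(K\delta_j/\delta_{j+1})$ to the squared norm. Hence $\|f-\mathcal Bv\|_{(\delta_{j+1})}\le C$. This is what (c) requires, since $\nu_{j+1}^{1/2}\epsilon_{j+1}\sim1$.

Next apply lemma 7.2 to the deterministic profiles $\chi\Phi_r(t\wedge K)$ times the basis vectors of $\mathbb R^{d_j}$, for $0\le r\le K^2$. These have zero forcing. The difference of each variation and its accompanying pair is therefore a closed pair.

We want to multiply these pairs by the components of $\beta_r$, so we first turn $\beta_r$ into a test function $\hat\beta_r$. To do so, use (7.5), and replace $U$ by the values of $\delta^{-1/2}(X-x)^{\le j}$ at the ends of the units. The difference $\hat\beta_r-\beta_r$ is minor. The function $\hat\beta_r$ is affine in the path, with total coefficient mass $\prec K^C\delta^{-1/2}$. By lemma 7.2, its derivative along each of the fields is a constant plus $O_\prec(K^C\epsilon_j)$.

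Multiply according to the third rule of section 3, and add the results to the first pair. Call the total weight $G$. The fields have the size required in (c).

By (7.1), up to a constant and $O_\prec(1)$, the difference $N-G$ equals $\mathcal N(\xi)$ minus the $\beta$-combination of the values of $\mathcal N$ at the deterministic profiles. The contributions of $[K,K+1]$ cancel, because $\Phi_0(K)\beta_0=BU_K$ and $\Phi_r(K)=0$ for $r\ge1$. On $[0,K]$ insert $U=\sum_{r\ge0}\Phi_r\alpha_r$. What remains is
$$\sum_r\big[(B\alpha_r)'\Sigma_r^{-1}\varepsilon_r+\beta_r'y_r\big]+\beta_0'E'A^{-1}\alpha_0+z\Big(\sum_{r>K^2}\Phi_r\,(B\alpha_r)'\Big).$$
The middle term is $\prec1$. The last term is a constant plus $O_\prec(1)$, by (7.6) applied to the units and the bound $\sum_{r>K^2}\Phi_r(t)^2\le1/K$. Hence (7.7) gives
$$N-G=\tfrac12\sum_rS_r'M_r^vS_r+\text{constant}+O_\prec(1).\tag{7.8}$$
By (7.4), (7.6) and the orthogonality of the sines and of the cosines, the centred sum in (7.8) is $\prec K^{1/2}$. The errors from passing between Riemann sums and integrals here are minor.

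**Step 3: removing the end points.** Put
$$\varphi_r=\omega_r^2\Phi_r+\phi_r(K)\mathbf 1_{[K-1,K]}-\phi_r(0)\mathbf 1_{[0,1]}.$$
This function has integral zero. So $\hat S(\varphi_r)$ does not involve $\mu(x)$, and is a statistic. By (7.3) and (7.5), up to a minor term,
$$\bar S(\varphi_r;x_*)=S_r+\phi_r(K)Z_1-\phi_r(0)Z_0,$$
where $Z_0,Z_1\prec1$ do not depend on $r$.

By (7.4) and orthogonality, both $\sum_r\phi_r(0)M_r^vS_r$ and $\sum_r\phi_r(K)M_r^vS_r$ are $\prec1$. Also $K^{-1}\sum_r|M_r^v|\prec1$. Replacing $S_r$ by $\bar S(\varphi_r;x_*)$ therefore changes (7.8) by $O_\prec(1)$.

Define the vector statistic $\mathsf T$ by
$$\mathsf T_v=\frac1{2\nu_{j+1}}\sum_r\hat S(\varphi_r)'M_r^v\hat S(\varphi_r),$$
and let $\bar{\mathsf T}(x)$ be the same expression in $\bar S(\varphi_r;x)$. By (7.2), $\mathsf T=\bar{\mathsf T}(x)+O_*(\delta_{j+1})$. Since $N-G$ has mean zero,
$$N-G=\nu_{j+1}(\bar{\mathsf T}_v-\mathbb E\bar{\mathsf T}_v)(x_*)+O_\prec(1),\qquad(\bar{\mathsf T}-\mathbb E\bar{\mathsf T})(x_*)\prec K^{-1/2}.\tag{7.9}$$

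**Step 4: the slope.** In $\bar S$, only the factor $\sigma(x)$ depends on $x^{j+1}$. By (b) at level $j$, its cross terms with $\zeta$ contribute $O_\prec(K^C\epsilon_j)$ to the derivative of $\mathbb E\bar{\mathsf T}$. So for $\tilde v$ in layer $j+1$,
$$\partial_{\tilde v}\mathbb E\bar{\mathsf T}_v(x_*)=v'\Lambda_+\tilde v+O_\prec(K^C\epsilon_j),\qquad v'\Lambda_+\tilde v:=\frac1{2\nu_{j+1}}\sum_rc_r\operatorname{tr}\big(C_r^{-1}g^vC_r^{-1}g^{\tilde v}\big).$$
Here $c_r=1+O(K^{-1/2})$ is the variance of one coordinate of $\int\varphi_rw\,dt$.

The matrix $\Lambda_+$ is symmetric, and $\Lambda_+\prec1$ by (7.4). Every summand is positive semidefinite, and $C_r\prec1$ for $r\le K$. Assumption 2.2 gives $|g^v|\ge n^{-o(1)}|v|$ at $x_*$. Hence $\Lambda_+^{-1}\prec1$.

**Step 5: the new pseudo-observation.** By (7.2), $\int_0^1Y_{[t]}dt=\mu(x)+O_*(\delta_{j+1})$. Stack this average and $\mathsf T$. The Jacobian of $(\mu,\mathbb E\bar{\mathsf T})$ in $x^{\le j+1}$ at $x_*$ is block lower triangular, with diagonal blocks $I$ and $\tilde\Lambda=\Lambda_++O_\prec(K^C\epsilon_j)$. Multiply the stacked statistic by the inverse of this Jacobian. The result satisfies (a) at level $j+1$, with
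$$\zeta_+=\nu_{j+1}^{1/2}\,\tilde\Lambda^{-1}(\bar{\mathsf T}-\mathbb E\bar{\mathsf T}).$$
Part (c), with matrix $\Lambda_+$, and the first bound in (b) follow from (7.9).

For the second bound in (b), note that $w$ and $\bar S(\varphi_r;x_*)$ are sums over units of independent centred terms, each $\prec K^C\mathsf h^{1/2}$. Their joint third moments are therefore $\prec K^C\mathsf h^{1/2}$, which is minor. ∎

### 7.4 Proof of proposition 3.3

Take $x_*=x$. The given column has the form $Jv_0$ with $v_0$ bounded. Let $T=K$ if at least $(K+3)\delta$ of the observation period remains. Otherwise let $T$ be the rescaled remaining time. Solve
$$\ddot\xi=c\Lambda\xi,\qquad\xi_0=v_0,\qquad\dot\xi_T=0.$$
With $\Omega=(c\Lambda)^{1/2}$, the solution is $\xi_t=\cosh((T-t)\Omega)\cosh(T\Omega)^{-1}v_0$. The matrix $\Omega$ is conjugate, through $c^{1/2}$, to a symmetric matrix with eigenvalues between $n^{-o(1)}$ and $n^{o(1)}$. Thus $\xi,\dot\xi\prec1$. In the first case $\xi_K$ is negligible, and we extend $\xi$ linearly to zero on $[K,K+1]$.

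By lemmas 7.2 and 3.1, $(N-G,\ D-\tilde D)$ is a pair with the required initial value, support and field. Its weight is $\mathcal N(\xi)+O_\prec(K^{-1})$. Partial integration gives, up to a negligible term,
$$\mathcal N(\xi)=z(\xi')+\int_0^T\xi'\Lambda cE'A^{-1}U\,dt.$$
By (7.3), this equals $\hat S(\xi'\Lambda cE'A^{-1})$, computed over the complete units, plus a minor term. That is a function of $(s,x,V)$, which proves (a).

For (b), apply lemma 7.2 with $j=k$ and $x=x_*=x_0$. Use the piecewise linear profile that vanishes at $0$ and $3$ and equals the first basis vector on $[1,2]$. Then $\mathcal N(\xi)\prec1$ by lemma 7.1(b). ∎

### 7.5 Proof of proposition 2.4

Consider a block $[s,T]$ with end values $x$ and $y$. Let $p$ and $\tilde p$ be the transition densities over the block of $X$ and of $\sigma(y)W$. Let $X^\dagger$ be a bridge of $X$ from $x$ to $y$, conditionally independent of everything else. The likelihood ratio formulas of Schauer et al. (2017) and of van der Meulen and Schauer (2018, theorem 3.3) give
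$$w=\frac{\tilde p(x,y)}{p(x,y)}\cdot\frac{\prod_iq(\eta_i)}{\mathbb E\big[\prod_iq(V_i-LX^\dagger_{t_i})\mid X,V\big]}\cdot\tilde w\cdot\exp\int_s^T\Big(b'\tilde r-\tfrac12\operatorname{tr}\big[(a-a(y))(\tilde H-\tilde r\tilde r')\big]\Big)dt.$$
Here $\tilde r$ and $-\tilde H$ are the gradient and Hessian of the auxiliary log-likelihood of the remaining conditionings. If the proposal uses no observation, then $\tilde w=1$. Otherwise $\tilde w$ is the density of that observation under the auxiliary bridge, divided by $\tilde q(\eta_i)$. We show that the logarithm of each of the four factors is at most $1$, outside an event of negligible probability.

1. The small-time expansion of the heat kernel near the diagonal (Molchanov, 1975; Azencott, 1984) gives $\log(\tilde p/p)=O(\Delta+|y-x|+|y-x|^3/\Delta)$, uniformly under assumption 2.1. This is $\prec\Delta^{1/2}$.

2. Put $Z_i=L(X_{t_i}-X^\dagger_{t_i})$. These vectors are $\prec\Delta^{1/2}$ and independent of the errors. By Jensen's inequality and Taylor's formula, the logarithm of the second factor is at most a conditional expectation of $\sum_i(\psi(\eta_i)'Z_i+C|Z_i|^2)$. This is $\prec n^{1/2}\Delta$, which is polynomially small.

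3. In case (a), $\tilde w$ is a ratio of Gaussian densities. Their covariances differ by $O(1/n)$ and their arguments by $O_\prec(n^{-1/2})$. Hence $\log\tilde w\prec n^{-1/2}$.

4. We have $\tilde r=a(y)^{-1}(y-X_t)/(T-t)+O_\prec(1)$ and $\tilde H=O(1/(T-t))$. In case (a) this follows from corollary 2.6 of van der Meulen and Schauer (2018). Since $y-X_t\prec(T-t)^{1/2}$, the integrand is $\prec(T-t)^{-1/2}$. The integral is $\prec\Delta^{1/2}$.

On a block with a free end, the first factor is absent and $X^\dagger$ is unconditioned. In case (a) we then have $\tilde r,\tilde H\prec1$, by section 4.1 of the same paper. In case (b) only the second factor remains. ∎

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50.

Ascolani, F., Roberts, G. O. and Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

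Azencott, R. (1984). Densité des diffusions en temps petit: développements asymptotiques. *Séminaire de Probabilités XVIII*.

Bibinger, M., Hautsch, N., Malec, P. and Reiß, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. *Ann. Statist.* 42.

Bismut, J.-M. (1984). *Large Deviations and the Malliavin Calculus.* Birkhäuser.

Capitaine, M., Hsu, E. P. and Ledoux, M. (1997). Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. *Electron. Commun. Probab.* 2.

Gao, M., Roberts, G. O. and Wang, A. Q. (2026). Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors, I and II. *ESAIM Probab. Stat.* 5.

Golightly, A. and Wilkinson, D. J. (2008). Bayesian inference for nonlinear multivariate diffusion models observed with error. *Comput. Statist. Data Anal.* 52.

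Hairer, M. and Mattingly, J. C. (2006). Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* 164.

Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Process. Appl.* 97.

Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press.

van der Meulen, F. and Schauer, M. (2018). Bayesian estimation of incompletely observed diffusions. *Stochastics* 90. arXiv:1606.04082.

Mider, M., Jenkins, P. A., Pollock, M. and Roberts, G. O. (2022). The computational cost of blocking for sampling discretely observed diffusions. *Methodol. Comput. Appl. Probab.* 24. arXiv:2009.10440.

Molchanov, S. A. (1975). Diffusion processes and Riemannian geometry. *Russian Math. Surveys* 30.

Pitt, M. K. and Shephard, N. (1999). Analytic convergence rates and parameterization issues for the Gibbs sampler applied to state space models. *J. Time Series Anal.* 20.

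Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39.

Schauer, M., van der Meulen, F. and van Zanten, H. (2017). Guided proposals for simulating multi-dimensional diffusion bridges. *Bernoulli* 23.

Singh, S. S., Lindsten, F. and Moulines, E. (2017). Blocking strategies and stability of particle Gibbs samplers. *Biometrika* 104.
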